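\documentclass[a4paper]{llncs}

\usepackage{amsmath,amssymb}

\renewcommand{\emptyset}{\varnothing}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\RSet}{\mathbb{R}}
\newcommand{\FSet}{\mathbb{F}}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\out}{\operatorname{out}}

\title{The Cost of Bounds Consistency on\\
  Tree-Shaped Continuous Constraint Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Two sweeps make a tree-shaped constraint network arc consistent.
  With interval domains they need not reach a fixed-point, because a
  bound may fall into a gap of a projection and be sent back. We ask
  whether acyclicity still limits the length of the propagation.
  Consider a tree-shaped network of $m$ semialgebraic constraints of
  arity at most a fixed $k\geq2$, each described by polynomials whose
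  degrees sum to at most $\delta$. We show that the HC3 algorithm stops
  after $O(\delta^km^2)$ projections, in any order and at any precision,
  exact arithmetic included. On some such networks with integer data,
  every order of projections needs $\Omega(\delta^km^2)$. The proof
  rests on a bound of Milnor--Thom type that holds along a whole nested
  sequence of boxes. We also show that, on a constraint with no
  repeated variable, $q$ divisions, and otherwise continuous operators,
  $q+1$ calls to HC4revise reach the fixed-point when intermediate
  domains are kept, and that this number can be necessary.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Freuder~\cite{Freuder} showed that arc consistency solves tree-shaped
constraint networks, and Dechter and Pearl~\cite{DechterPearl} showed
that directional sweeps are enough to process them. Davis~\cite{Davis}
studied propagation over intervals of reals, and observed that it may
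go on forever. With floating-point bounds it does stop, but the general
estimate, due to Lhomme~\cite{Lhomme}, is proportional to the number
$d$ of floating-point numbers in a domain. For linear constraints over
the reals, the limit can be obtained by linear
programming~\cite{Belotti,Bordeaux}. Over the integers, deciding
whether it is empty is NP-hard~\cite{Bordeaux}.

Trees arise in continuous solvers whenever an \emph{admissible}
constraint, that is, one with no repeated variable, is decomposed into
primitives. Goualard and Granvilliers~\cite{GG} recognized the
HC4revise procedure of Benhamou et al.~\cite{HC4} as a pair of
directional sweeps over such a tree. They stated that one call makes
the $p$ primitives bounds consistent. They also stated that HC3, which
revises the primitives in an arbitrary order, needs $O(p^2)$
projections. This last estimate is remarkable in that $d$ does not
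appear in it. It comes from an analogy with gossiping, which they
credit to Fertin: each variable holds one piece of information, which
has to reach every other variable once.

The analogy is incomplete. A projection may have gaps, which an
interval cannot record; Chabert et al.~\cite{Chabert}, among others,
have studied the loss of filtering this causes. When a bound is pushed
into a gap, the constraint pushes it further, and a new piece of
information starts to travel. The reductions that follow may open new
gaps elsewhere. It is then natural to ask: \emph{does acyclicity alone
give a bound independent of $d$, and what is this bound?} The closest
result we know is that of Faltings~\cite{Faltings}, who ruled out
infinite iterations on trees of binary constraints, for a modified
propagation rule.

We answer the question for semialgebraic constraints of arity at most a
fixed $k\geq2$, whose defining polynomials have degrees summing to at
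most $\delta$. On a tree of $m$ such constraints, the worst case is
$\Theta(\delta^km^2)$ projections, both for HC3 with the worst order
and for the best possible order (Props.~\ref{prop:upper}
and~\ref{prop:lower}). The upper bound does not depend on the
coefficients, the initial domains, or the precision. The lower bound
requires only that the integers up to $\delta^km$ be representable.

The main step is geometric. Milnor's theorem~\cite{Milnor} bounds the
number of pieces of a constraint inside \emph{one} box. We prove that a
bound of the same order, $O(\delta^k)$, holds for the total number of
gaps crossed while a box shrinks in an arbitrary way
(Prop.~\ref{prop:gap}). The difficulty is that the sequence of boxes
has no algebraic description of bounded size. Sets cut by coordinate
inequalities are also studied by Basu, Gabrielov and
Vorobjov~\cite{BGV}, through monotone cells, and by Banerjee and
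Basu~\cite{BanerjeeBasu}, who bound the complexity of describing a
semialgebraic multi-filtration. We are not aware of a published bound
on the number of gaps crossed.

The same analysis completes the results of~\cite{GG} on one admissible
constraint. The statement on HC4revise holds for continuous operators,
but with $q$ divisions the worst case is exactly $q+1$ calls, provided
the domains of the fresh variables are kept between calls
(Prop.~\ref{prop:hc4}). The $O(p^2)$ estimate for HC3, whose proof
in~\cite{GG} relies on that statement, remains true for the usual
operators, division and trigonometric functions included
(Prop.~\ref{prop:hc3}).

Section~\ref{sec:definitions} fixes the definitions.
Section~\ref{sec:gaps} reduces the length of a propagation to a number
attached to each constraint, and Section~\ref{sec:geometry} bounds this
number. The consequences for HC3 and HC4 are drawn in
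Section~\ref{sec:analysis}, and the hypotheses are discussed in
Section~\ref{sec:discussion}.

\section{Bounds Consistency on Tree-Shaped Networks}
\label{sec:definitions}

Let $\FSet\subseteq\RSet$ be a closed set of \emph{representable
numbers}. It may be a set of floating-point numbers, or $\RSet$ itself
(\emph{exact arithmetic}). A \emph{domain} is a closed interval whose
finite bounds belong to $\FSet$, and $\hull(T)$ is the smallest domain
containing $T\subseteq\RSet$. A \emph{box} $D$ is a product of closed
intervals $D[x]$, one per variable. The boxes handled by the algorithms
are products of domains.

A \emph{constraint} $C$ is a set of real tuples indexed by its scope
$S[C]$. We write $C\cap D$ for the set of its tuples whose values lie
in the intervals of $D$. The \emph{projection} $\Pi(C,D,x)$ is the set
of values taken by $x$ on $C\cap D$.

\begin{definition}[Step, run]
  For $x\in S[C]$, the \emph{step} $(C,x)$ is the operation
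  \begin{equation*}
    D[x]\gets\hull(\Pi(C,D,x)).
  \end{equation*}
  It \emph{fails} if the result is empty, and it is a \emph{narrowing}
  if the result is nonempty and smaller than $D[x]$. A box is
  \emph{bounds consistent} if no step changes it. A \emph{run} is a
  sequence of steps, which stops at the first failure. It is
  \emph{complete} if it fails or reaches a bounds consistent box.
\end{definition}

As in~\cite{GG}, the cost of a run is its number of steps, also called
its number of projections. Two facts will be used repeatedly: steps are
monotone for inclusion, and a step of $C$ leaves $C\cap D$ unchanged.

Algorithm HC3 maintains a set of constraints, initially all of them. It
removes any constraint $C$ from the set and \emph{revises} it, that is,
applies $(C,x)$ for each $x\in S[C]$. It then adds to the set the other
constraints on the variables that were narrowed. It stops on failure or
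when the set is empty, and its run is then complete.

\begin{definition}[Tree-shaped network]
  A set of constraints is \emph{tree-shaped} if the bipartite graph
  joining each constraint to the variables of its scope is a tree.
\end{definition}

\begin{definition}[Degree]
  A subset of $\RSet^k$ is \emph{semialgebraic of degree at most
  $\delta$}, where $\delta\geq1$, if it is a Boolean combination of
  sign conditions on real polynomials whose degrees sum to at most
  $\delta$.
\end{definition}

Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ depend on the arity
$k$ only.

\section{Gaps and the Propagation of Reductions}\label{sec:gaps}

A real $c$ \emph{lies in a gap} of $T\subseteq\RSet$ if $c\notin T$ and
$T$ has points on both sides of $c$. Take for instance
$C\colon y=1/x$ with $D[x]=[-1,1]$ and $D[y]=\RSet$. The step $(C,y)$
has no effect. If another constraint now reduces $D[y]$ to $[0,2]$, the
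same step yields $[1,2]$, although $D[x]$ has not changed. We count how
often this may happen.

\begin{definition}[Gap number]
  A \emph{gap sequence} of length $N$ for $(C,x)$ consists of boxes
  $D_1\supseteq\dots\supseteq D_N$ and reals $c_1,\dots,c_N$ such that
  each $c_t$ lies in a gap of $\Pi(C,D_t,x)$, and
  $c_t\notin D_{t+1}[x]$ for $t<N$. The \emph{gap number} $g(C,x)$ is
  the supremum of the lengths of these sequences.
\end{definition}

\begin{lemma}\label{lem:pieces}
  If $C$ is a union of $r$ sets, each of which projects on $x$ as an
  interval (possibly empty) in every box, then $g(C,x)\leq r-1$.
\end{lemma}
\begin{proof}
  In a gap sequence, $D_t$ meets one of the $r$ sets only to the left
  of $c_t$, and another only to the right. The box $D_{t+1}$ misses one
  of these two. The number of sets met thus decreases with $t$, and it
  is at least $2$ for $t=N$.\qed
\end{proof}

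\begin{lemma}\label{lem:gap}
  Let $T\subseteq\RSet$, and let $I\subseteq\hull(T)$ be a domain such
  that $\emptyset\neq\hull(T\cap I)\neq I$. Then some point of
  $I\setminus\hull(T\cap I)$ lies in a gap of $T$.
\end{lemma}
\begin{proof}
  By symmetry, assume that the lower bound $l$ of $I$ is smaller than
  the lower bound $l'$ of $\hull(T\cap I)$. Then $T$ has a point in
  $[l',+\infty)$ and none in $[l,l')$. Since $l'\in\FSet$ and
  $I\subseteq\hull(T)$, the set $T$ has a point smaller than $l'$,
  hence smaller than $l$. So $l$ is finite and lies in a gap.\qed
\end{proof}

We allow a run to be interleaved with \emph{external reductions}, each
of which replaces one domain by a smaller nonempty one. A narrowing
$(C,x)$ is a \emph{rebound} if this step was applied before and, since
its previous application, no variable of $S[C]\setminus\{x\}$ has been
reduced except by steps of $C$.

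\begin{lemma}\label{lem:rebound}
  A run contains at most $g(C,x)$ rebounds $(C,x)$.
\end{lemma}
\begin{proof}
  Given a rebound, let $D$ be the box just after the previous
  application of $(C,x)$, let $D'$ be the box just before the rebound,
  and let $T=\Pi(C,D,x)$. Steps of $C$ remove no tuple of $C$, so
  $\hull(T)=D[x]$ and $\Pi(C,D',x)=T\cap D'[x]$. By
  Lemma~\ref{lem:gap}, the rebound removes a point $c$ lying in a gap
  of $T$. The pairs $(D,c)$ of the successive rebounds form a gap
  sequence.\qed
\end{proof}

A \emph{source} is an external reduction, a rebound, or a narrowing
that is the first application of its step. The gossiping argument
of~\cite{GG} becomes exact once sources are taken as the pieces of
information.

\begin{proposition}[Number of reductions of a domain]\label{prop:count}
  In a run on a tree-shaped network, no domain is reduced more times
  than there are sources. With $e$ external reductions, the number of
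  sources is at most
  \begin{equation*}
    e+\sum_C\sum_{x\in S[C]}\bigl(1+g(C,x)\bigr).
  \end{equation*}
\end{proposition}
\begin{proof}
  The second statement follows from Lemma~\ref{lem:rebound}. Consider a
  narrowing $(C,x)$ that is not a source. Since the previous
  application of $(C,x)$, some variable of $S[C]\setminus\{x\}$ has
  undergone a reduction not made by $C$. Choose one such reduction as
  the \emph{parent} of the narrowing. The narrowing is then the first
  application of $(C,x)$ after its parent.

  Following parents, each reduction of $D[x]$ descends from a source,
  which reduced some variable $x_0$, through narrowings
  $(C_1,x_1),\dots,(C_j,x_j)$ with $j\geq0$ and $x_j=x$. We have
  $x_i\neq x_{i-1}$ and $C_{i+1}\neq C_i$. The walk
  $x_0,C_1,x_1,\dots,C_j,x_j$ never turns back, so it is the unique
  path from $x_0$ to $x$ in the tree. The source and $x$ thus determine
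  the steps $(C_i,x_i)$, and then, one after the other, the times at
  which they were applied. Each source therefore accounts for at most
  one reduction of $D[x]$.\qed
\end{proof}

\section{The Gap Number of a Semialgebraic Constraint}
\label{sec:geometry}

This section proves that $g(C,x)=O(\delta^k)$. We will encode a nested
sequence of boxes by the level sets of one function, in such a way that
the gaps give rise to local minima.

A \emph{rescaling} is a tuple $\tau=(\tau_1,\dots,\tau_k)$ of
$C^\infty$ functions from $\RSet$ to $\RSet$ with positive derivatives.
Nothing else is assumed about them. For a nonempty
$I\subseteq\{1,\dots,k\}$, let
\begin{equation*}
  f_I(y)=\max_{i\in I}\tau_i(y_i),\qquad y\in\RSet^k.
\end{equation*}

\begin{definition}[Trap]
  A \emph{trap} of $f_I$ on $Y\subseteq\RSet^k$ is a bounded open set
  $U\subseteq\RSet^k$ containing a point $a\in Y$ such that
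  $f_I>f_I(a)$ on $Y\cap\partial U$.
\end{definition}

Any small enough ball around a strict local minimum of $f_I$ on $Y$ is
a trap.

\subsection{Generic Programs}

Let $Z\subseteq\RSet^k$ be defined by finitely many polynomial
conditions, each of the form $Q_j=0$ or $Q_j\geq0$. Minimizing $f_I$ on
$Z$ amounts to the smooth program
\begin{equation*}
  \mathcal{P}(Z,I)\colon\quad\text{minimize } z\quad\text{subject to }
  y\in Z\text{ and }\tau_i(y_i)\leq z\quad(i\in I).
\end{equation*}
For a nonempty $J\subseteq I$ and a set $A$ of indices of polynomials,
the \emph{Lagrange system} $L(J,A)$ is the following square system in
$(y,z,\lambda,\mu)$, where the $\mathbf{e}_i$ are the unit vectors:
\begin{gather*}
  \tau_i(y_i)=z\quad(i\in J),\qquad Q_j(y)=0\quad(j\in A),\\
  \sum_{i\in J}\lambda_i\tau_i'(y_i)\mathbf{e}_i
  =\sum_{j\in A}\mu_j\nabla Q_j(y),\qquad\sum_{i\in J}\lambda_i=1.
\end{gather*}
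At a solution, the left-hand side of the vector equation is nonzero, so
some $\mu_j$ is nonzero. A feasible point $(y,z)$ is a \emph{KKT point}
if, with $J$ and $A$ its sets of active conditions, it extends to a
solution in which the multipliers of the inequalities are nonnegative.
We call the program \emph{generic} if:
\begin{description}
\item[(G1)] at every point of $\RSet^{k+1}$, the gradients of those
  functions $z-\tau_i(y_i)$ and $Q_j(y)$ that vanish there are linearly
  independent;
\item[(G2)] at every solution of every $L(J,A)$, the Jacobian is
  nonsingular and no multiplier is zero.
\end{description}

\begin{lemma}\label{lem:generic}
  A program can be made generic by adding arbitrarily small constants
  to the $\tau_i$, and affine functions with arbitrarily small
  coefficients to the $Q_j$.
\end{lemma}
\begin{proof}
  We show that almost every choice works. Property (G1) follows from
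  Sard's theorem applied to the constant terms. For (G2), view $L(J,A)$
  as a map of both the unknowns and the added coefficients. It is a
  submersion at each of its zeros: the constant terms move the
  equations of the first line independently; the linear part of a $Q_j$
  with $\mu_j\neq0$ moves the vector equation in any direction; and a
  $\lambda_i$ moves the last equation. The same holds when one
  multiplier is fixed to $0$, in which case there are more equations
  than unknowns. By the parametric form of Sard's theorem, for almost
  every choice the first system has only nonsingular solutions and the
  second has none.\qed
\end{proof}

Besides the Tarski--Seidenberg theorem and the analytic curve selection
lemma~\cite{BCR}, we use two classical results.

\begin{description}
\item[Milnor's bound~\cite{Milnor}.] A subset of $\RSet^k$ defined by a
  conjunction of polynomial equations and weak inequalities whose
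  degrees sum to at most $\delta$ has $O(\delta^k)$ connected
  components.
\item[Morse theory for programs~\cite{JJT}.] Consider a smooth program
  with compact sublevel sets, whose active gradients are independent at
  every feasible point. Assume that it has finitely many KKT points,
  and that at each of them the multipliers of the active inequalities
  are positive and the Hessian of the Lagrangian is nondegenerate on
  the tangent space of the active conditions. The \emph{index} of a KKT
  point is the number of negative eigenvalues of this form. Then the
  homotopy type of the sublevel set changes only at KKT points, and
  each point of index $j$ attaches one cell of dimension $j$.
\end{description}

The second result applies to a generic $\mathcal{P}(Z,I)$ with $Z$
compact. Indeed, an infinite set of KKT points would give, by
compactness and (G1), a non-isolated solution of some $L(J,A)$, and the
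other assumptions follow from (G1) and (G2). The feasible set retracts
onto a copy of $Z$. Only $1$-cells join components, two at a time.
Writing $n_j$ for the number of KKT points of index $j$, and $b_0$ for
the number of components, we get
\begin{equation}\label{eq:morse}
  n_0\leq b_0(Z)+n_1.
\end{equation}

The next lemma turns KKT points of any index into local minima on
another set. This set is a Pareto critical set in the sense of
Smale~\cite{Smale}. What matters here is that it does not depend on
$\tau$.

\begin{lemma}\label{lem:pareto}
  Consider a generic program whose polynomials have degree at most
  $\delta$, and fix $J$ and $A$. There is a set $W\subseteq\RSet^k$ of
  degree $O(\delta)$ such that, for each KKT point $(y^0,z^0)$ with
  active sets $J$ and $A$, the point $y^0$ is a strict local minimum of
  $f_J$ on $W$.
\end{lemma}
\begin{proof}
  By (G1) we may assume $|A|\leq k$. Let $W$ be the set of points $y$
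  at which the $Q_j$, $j\in A$, vanish and the span of their gradients
  contains a vector $\sum_{i\in J}\nu_i\mathbf{e}_i$ with all
  $\nu_i>0$. By the Tarski--Seidenberg theorem, the last property is a
  semialgebraic condition on the entries of the gradients, which
  depends only on $k$, $J$ and $|A|$. So $W$ has degree $O(\delta)$. It
  contains $y^0$ by (G2).

  The inequality $f_J(y)\leq z^0$ means that $y_i\leq y_i^0$ for all
  $i\in J$, which is a semialgebraic condition. Suppose that $y^0$ is
  not a strict local minimum. Curve selection gives an analytic curve
  $y(u)$ with $y(0)=y^0$ such that, for small $u>0$, we have
  $y(u)\in W\setminus\{y^0\}$ and $y_i(u)\leq y_i^0$ for $i\in J$. By
  analyticity, $y_i'(u)\leq0$ for $i\in J$ and small $u$. The $Q_j$,
  $j\in A$, vanish along the curve, so
  $\sum_{i\in J}\nu_i(u)y_i'(u)=0$ with positive $\nu_i(u)$. Hence
  $y_i(u)=y_i^0$ for all $i\in J$.

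  It follows that $(y(u),z^0)$ extends to a solution of $L(J,A)$, with
  $\lambda_i$ proportional to $\nu_i(u)/\tau_i'(y_i^0)$. By (G1), its
  multipliers tend to those of $(y^0,z^0)$ as $u\to0$. The solution at
  $(y^0,z^0)$ is then not isolated, which contradicts (G2).\qed
\end{proof}

\subsection{Counting Traps}

We first replace $Y$ by a set with a smooth boundary, using a
thickening of the kind that is usual in proofs of Milnor--Thom bounds.

\begin{lemma}\label{lem:smooth}
  Let $Y\subseteq\RSet^k$ have degree at most $\delta$.
  \begin{enumerate}
  \item Any points $a_1,\dots,a_N$ of $Y$ lie in a compact subset of
    $Y$ of degree $O(\delta)$.
  \item If $f_I$ has $N$ pairwise disjoint traps on $Y$, there are a
    polynomial $P$ of degree $O(\delta)$ and a rescaling for which
    $X=\{P\geq0\}$ is compact, $\mathcal{P}(X,I)$ is generic, and $f_I$
    has at least $N$ local minima on $X$.
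  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $P_1,\dots,P_s$ be the polynomials describing $Y$, and let
  $\eta>0$ be smaller than every nonzero $|P_j(a_t)|$. For
  $0\leq\varepsilon<\eta$, let $K_t(\varepsilon)$ be the closed set
  defined by requiring, for each $j$, that $P_j\geq\eta$,
  $|P_j|\leq\varepsilon$, or $P_j\leq-\eta$, according as $P_j(a_t)$ is
  positive, zero, or negative. Then $a_t\in K_t(0)\subseteq Y$. The
  union of the $K_t(0)$, intersected with a large closed ball, has
  degree at most $3\delta+2$. This proves the first point.

  For the second, let $a_t$ be the point of the trap $U_t$. The compact
  sets $K_t(\varepsilon)\cap\partial U_t\cap\{f_I\leq f_I(a_t)\}$
  decrease to the empty set as $\varepsilon\downarrow0$. Fix
  $\varepsilon>0$ for which they are all empty, and put
  \begin{equation*}
    G=\prod_j(P_j^2-\varepsilon^2)(P_j^2-\eta^2),\qquad
    P=G^2\,(\rho^2-|y|^2)-\theta\,(1+|y|^2).
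  \end{equation*}
  As $G(a_t)\neq0$, we can choose $\rho$ large and then $\theta>0$
  small so that $P(a_t)>0$ for all $t$. The component $V_t$ of
  $\{G\neq0\}$ that contains $a_t$ is included in $K_t(\varepsilon)$.
  Let $U_t'=U_t\cap V_t$. A point of $\partial U_t'$ either is a zero
  of $G$ or belongs to $V_t\cap\partial U_t$. Therefore
  \begin{equation*}
    P<0\quad\text{or}\quad f_I>f_I(a_t)\qquad
    \text{at every point of }\partial U_t'.
  \end{equation*}
  Since $\partial U_t'$ is compact, this property survives a small
  enough perturbation as in Lemma~\ref{lem:generic}. So do the
  inequalities $P(a_t)>0$, and so does the compactness of $X$, because
  of the term $-\theta|y|^2$. After the perturbation, the minimum of
  $f_I$ on $X\cap\overline{U_t'}$ is attained inside $U_t'$, for each
  $t$.\qed
\end{proof}

\begin{proposition}[Number of traps]\label{prop:traps}
  Let $Y\subseteq\RSet^k$ have degree at most $\delta$. For every
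  rescaling and every $I$, a family of pairwise disjoint traps of $f_I$
  on $Y$ has $O(\delta^k)$ members. In particular, $f_I$ has
  $O(\delta^k)$ strict local minima on $Y$.
\end{proposition}
\begin{proof}
  We use induction on $|I|$, for all sets and all rescalings at once.
  By Lemma~\ref{lem:smooth}, it is enough to count the local minima of
  $f_I$ on a compact set $X=\{P\geq0\}$, where $P$ is the polynomial
  built there and $\mathcal{P}(X,I)$ is generic.

  \smallskip
  \emph{Local minima are corners.} By (G1), a local minimum $y$ gives a
  KKT point $(y,f_I(y))$. Let $J\subseteq I$ be its set of active
  indices. The Lagrange system shows that $y$ belongs to the compact
  set
  \begin{equation*}
    Z_J=\{P=0,\ \ \partial_jP=0\ (j\notin J),\ \
    \partial_iP\geq0\ (i\in J)\},
  \end{equation*}
  where $j$ ranges over $\{1,\dots,k\}\setminus J$. Call \emph{corner}
  a point at which the $\tau_i(y_i)$, $i\in J$, are all equal. There
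  are fewer than $2^k$ sets $J$, so it is enough to fix $J$ and to show
  that $Z_J$ has $O(\delta^k)$ corners.

  \smallskip
  \emph{Corners are nonsingular.} Let $y$ be any corner of $Z_J$, and
  let $z=f_J(y)$. By (G1), $\nabla P(y)\neq0$. The numbers
  \begin{equation*}
    \mu=\Bigl(\sum_{i\in J}\frac{\partial_iP(y)}{\tau_i'(y_i)}\Bigr)^{-1},
    \qquad\lambda_i=\mu\,\frac{\partial_iP(y)}{\tau_i'(y_i)}
  \end{equation*}
  then complete $(y,z)$ into a solution of the Lagrange system of $J$
  and $P$. By (G2), this solution is nonsingular, and $\lambda_i>0$ and
  $\partial_iP(y)>0$ for all $i\in J$. Near it, the formulas above
  eliminate the multipliers from the system. So $(y,z)$ is a
  nonsingular solution of the $k+1$ remaining equations
  \begin{equation}\label{eq:corner}
    \tau_i(y_i)=z\quad(i\in J),\qquad P(y)=0,\qquad
    \partial_jP(y)=0\quad(j\notin J).
  \end{equation}
  In particular, by compactness, $Z_J$ has finitely many corners.

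  \smallskip
  \emph{Corners have index $0$.} We now regard
  $P,\partial_1P,\dots,\partial_kP$ as $k+1$ unrelated polynomials
  defining $Z_J$. We perturb them, along with $\tau$, as in
  Lemma~\ref{lem:generic}. This gives a set $Z'$ for which
  $\mathcal{P}(Z',J)$ is generic. For all small perturbations, $Z'$
  stays in a fixed ball, again because of the term $-\theta|y|^2$.

  If the perturbation is small enough, the implicit function theorem
  applied to~\eqref{eq:corner} gives exactly one corner of $Z'$ near
  each corner of $Z_J$, and the polynomial inequalities are strict
  there. Moreover $Z'$ has no other corner, since a limit of corners of
  $Z'$, as the perturbation tends to zero, is a corner of $Z_J$.

  At a corner $y$ of $Z'$, with $z=f_J(y)$, the active conditions of
  $\mathcal{P}(Z',J)$ are thus the $k+1$ perturbed
  equations~\eqref{eq:corner}. Their gradients form a basis of
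  $\RSet^{k+1}$, so multipliers exist, are unique, and depend
  continuously on the perturbation. Before the perturbation, they were
  the $\lambda_i>0$ for the inequalities $\tau_i(y_i)\leq z$, then
  $\mu$ for $P=0$, and $0$ for the other equations. Hence every corner
  of $Z'$ gives a KKT point. Its index is $0$, since the tangent space
  of its active conditions is $\{0\}$.

  \smallskip
  \emph{Counting.} By~\eqref{eq:morse}, the number of corners is at
  most $b_0(Z')+n_1$, and $b_0(Z')=O(\delta^k)$ by Milnor's bound. A
  KKT point of index $1$ is not at a corner, so its set $J'$ of active
  indices is a nonempty proper subset of $J$. If $|J|=1$, we get
  $n_1=0$, which settles the case $|I|=1$. Otherwise, by
  Lemma~\ref{lem:pareto}, the KKT points with given active sets $J'$
  and $A$ give distinct strict local minima of $f_{J'}$ on a set of
  degree $O(\delta)$. As $|J'|<|I|$, the induction hypothesis shows
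  that there are $O(\delta^k)$ of them. The number of pairs $(J',A)$
  and the depth of the induction are bounded in terms of $k$, and the
  result follows.\qed
\end{proof}

\subsection{From Gaps to Traps}

\begin{proposition}[Gap number of a semialgebraic constraint]
  \label{prop:gap}
  If $C\subseteq\RSet^k$ has degree at most $\delta$, then
  $g(C,x)=O(\delta^k)$ for every $x\in S[C]$.
\end{proposition}
\begin{proof}
  Let $x$ be the first coordinate, and let $(D_t,c_t)_{t\leq N}$ be a
  gap sequence. Move the origin to a point of $D_N$ whose first
  coordinate is not $c_N$. All the boxes now contain $0$, and no $c_t$
  is zero. Choose $a_t\in C\cap D_t$ such that $c_t$ lies strictly
  between $0$ and $a_{t,1}$. Some closed orthant contains
  $N'\geq N/2^k$ of the $a_t$. After changes of sign, it is the
  nonnegative one. We keep only these indices, and number them from $1$
  to $N'$ in reverse order. By Lemma~\ref{lem:smooth}, the $a_t$ lie in
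  a compact set $Y\subseteq C\cap[0,+\infty)^k$ of degree $O(\delta)$.

  Let $b_t$ be the vector of upper bounds of $D_t$, truncated at a
  number larger than all the coordinates of the points of $Y$. With
  vectors compared coordinatewise, we have
  $Y\cap D_t=Y\cap\{y\leq b_t\}$ and $a_t\leq b_t\leq b_{t+1}$. Since
  $D_t[x]$ contains $0$ but not $c_{t+1}$, we also have
  \begin{equation*}
    c_t<a_{t,1}\leq b_{t,1}<c_{t+1},
  \end{equation*}
  where $c_{N'+1}$ is any large number. Finally, the compact set
  $Y\cap\{y_1=c_t\}$ is disjoint from $\{y\leq b_t\}$. These
  inequalities and this disjointness persist when $t\varepsilon$ is
  added to each coordinate of $b_t$, for a small $\varepsilon>0$. Each
  coordinate of $b_t$ then increases strictly with $t$, so there is a
  rescaling with $\tau_i(b_{t,i})=t$ for all $i$ and $t$. For
  $I=\{1,\dots,k\}$, the set $\{f_I\leq t\}$ is $\{y\leq b_t\}$.

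  Let $U_t$ be the intersection of the slab $c_t<y_1<c_{t+1}$ with an
  open ball containing $Y$. We have $a_t\in U_t$ and $f_I(a_t)\leq t$.
  A point of $Y\cap\partial U_t$ satisfies $y_1=c_t$ or $y_1=c_{t+1}$,
  and in both cases $f_I(y)>t$. The $U_t$ are thus $N'$ disjoint traps,
  and Prop.~\ref{prop:traps} applies.\qed
\end{proof}

\section{Worst-Case Analysis of HC3 and HC4}\label{sec:analysis}

\subsection{Applying HC3 to a Tree-Shaped Network}

\begin{proposition}[Worst-case for HC3 on a tree]\label{prop:upper}
  Consider a tree-shaped network of $m$ semialgebraic constraints of
  arity at most $k$ and degree at most $\delta$. For every $\FSet$ and
  every initial box, any run narrows each domain $O(\delta^km)$ times.
  HC3 stops after $O(\delta^km^2)$ projections, in whatever order it
  selects the constraints.
\end{proposition}
\begin{proof}
  By Props.~\ref{prop:count} and~\ref{prop:gap}, each domain is
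  narrowed at most $\sigma=O(\delta^km)$ times. A constraint returns to
  the set only when one of its variables is narrowed. It is thus
  revised at most $1+k\sigma$ times, each time at a cost of at most $k$
  projections.\qed
\end{proof}

No choice of order improves on this in the worst case.

\begin{proposition}[Worst-case for the best order]\label{prop:lower}
  Let $k\geq2$, $\delta\geq2k+2$ and $m\geq3$, and assume that $\FSet$
  contains the integers from $0$ to $\delta^km$. There are a
  tree-shaped network of at most $m$ semialgebraic constraints, of
  arity at most $k$ and degree at most $\delta$, and an initial box,
  for which every complete run has $\Omega(\delta^km^2)$ steps.
\end{proposition}
\begin{proof}
  Put $s=\lfloor(\delta-2)/k\rfloor$, $M=s^k$, $h=\lfloor m/3\rfloor$,
  and $\varphi(u)=u(u-1)\cdots(u-s+1)$. For an integer $a$, let
  $C_a(x,w_1,\dots,w_{k-1})$ hold if $x\leq a$, or $x\geq a+2M$, or
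  \begin{equation*}
    \varphi(w_1)=\dots=\varphi(w_{k-1})=
    \varphi\Bigl(\frac{x-a}{2}-\sum_{i=1}^{k-1}s^iw_i\Bigr)=0.
  \end{equation*}
  Its degree is at most $ks+2\leq\delta$. With each $w_i$ in $[0,s-1]$,
  the values it forbids for $x$ are those in the intervals
  $(a+2j,a+2j+2)$, $0\leq j<M$.

  Take the $h$ equalities $x_0=x_1,\dots,x_{h-1}=x_h$. For
  $0\leq j<h$, put $C_{2Mj}$ on $x_0$ and $C_{2Mj+1}$ on $x_h$, each
  with its own variables $w_i$. Every $x_i$ starts with the domain
  $[1,L]$, where $L=2Mh+1$. Setting all the $x_i$ to $L$ gives a
  solution, so no step fails and their upper bounds never move. Steps
  on the $w_i$ remove no tuple of their constraint, and so do not
  affect the $x_i$. The lower bound of an $x_i$ can thus change in
  three ways only: an equality copies it from a neighbour; an odd bound
  of $x_0$ smaller than $L$ increases by one; an even bound of $x_h$
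  increases by one.

  In a bounds consistent box, all these lower bounds are therefore
  equal to $L$. A value $j$ with $2\leq j<L$ can be created at only one
  end of the path, and $j+1$ can be created only from $j$, at the other
  end. So each such $j$ has to be copied across all $h$ equalities.
  This takes $(L-2)h\geq Mh^2$ steps.\qed
\end{proof}

\subsection{Applying HC4 and HC3 to One Admissible Constraint}

Write an admissible constraint as $E\in D_0$, where $D_0$ is a domain
and $E$ is an expression with $p$ unary or binary operators and no
repeated variable. Constants are treated as variables. Each operator
gives a primitive $C$, namely its graph, which relates its
\emph{inputs} to a fresh \emph{output} variable $\out(C)$. The network
of primitives is tree-shaped. Its root variable starts with the domain
$D_0$, and the other fresh variables start with $\RSet$.

Following~\cite{GG}, a call to HC4revise is a run on this network. Its
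\emph{forward sweep} applies the steps $(C,\out(C))$, children before
parents. Its \emph{backward sweep} applies the steps on the inputs,
parents before children. The fresh variables keep their domains from
one call to the next.

We call an operator \emph{continuous} if it is defined on a product of
intervals and is continuous there. The projection on its output is then
an interval in every box, so $g(C,\out(C))=0$. Division, which we leave
undefined when the divisor is zero, has two continuous pieces, so
$g(C,\out(C))\leq1$ by Lemma~\ref{lem:pieces}. The same holds for the
tangent, since the projection on its output can have a gap only when
the domain of the input meets exactly two branches.

\begin{proposition}[Number of calls to HC4revise]\label{prop:hc4}
  \begin{enumerate}
  \item If $q$ operators of an admissible constraint are divisions or
    tangents and the others are continuous, then $q+1$ calls to
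    HC4revise form a complete run.
  \item For all $q\geq1$ and $\ell\geq0$, there is an admissible
    constraint with $3q+\ell-1$ operators, of which $q$ are divisions
    and the others are sums and squares, such that, in exact
    arithmetic, $q$ calls do not form a complete run, and every
    complete run has at least $(q-1)\ell$ steps.
  \end{enumerate}
\end{proposition}
\begin{proof}
  1. Consider a call that ends, without failure, in a box $D'$ that is
  not bounds consistent. After the backward steps of a primitive $C$,
  no variable of $C$ changes during the call. So $C\cap D'$ is
  nonempty, and no step on an input changes $D'$. Some step $(C,z)$
  with $z=\out(C)$ would therefore narrow $D'$. Let $D$ be the box just
  after the forward step $(C,z)$ of this call, and let $T=\Pi(C,D,z)$.
  Since then, the inputs of $C$ have been changed by $C$ only, so
  $\Pi(C,D',z)=T\cap D'[z]$. Lemma~\ref{lem:gap} gives a point $c$ in a
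  gap of $T$ which, by monotonicity, is outside the domain of $z$ after
  the next forward step $(C,z)$. Charge the call to $C$. The pairs
  $(D,c)$ of the calls charged to $C$ form a gap sequence. At most
  $\sum_Cg(C,\out(C))\leq q$ calls can thus end in this way.

  \smallskip
  2. Let $K=q+1$, and consider the constraint
  \begin{equation*}
    \sum_{i\leq q,\ i\text{ odd}}(1/x_i)^2+y_1+\dots+y_\ell+
    \sum_{i\leq q,\ i\text{ even}}(1/x_i)^2\leq K,
  \end{equation*}
  summed from left to right, with $x_i\in[-1/\sqrt{K-i+2},\,1]$ and
  $y_j\in[0,K]$. Write $u_i=1/x_i$ and $v_i=u_i^2$. Taking all $x_i=1$
  and all $y_j=0$ gives a solution, so no step fails. As $x_i$ occurs
  in division $i$ only, we may ignore it. The step of this division on
  $u_i$ is always
  \begin{equation*}
    D[u_i]\gets\hull\bigl(D[u_i]\setminus(-\sqrt{K-i+2},\,1)\bigr).
  \end{equation*}
  Let $t_i$ be the first time at which this step narrows. Until then,
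  $D[u_i]$ is changed only by the square, so it has the form
  $[-\rho,\rho]$ with $1\leq\rho\leq\infty$. The step narrows such a
  domain if and only if $\rho^2<K-i+2$.

  Every $t_i$ is finite in a complete run. Indeed, suppose that
  $v_1,\dots,v_{i-1}$ have lower bounds at least $1$ in the final box.
  Consistency of the sums gives $v_i\leq K-i+1$. Consistency of the
  square and of the division then gives $u_i\geq1$ and $v_i\geq1$. By
  induction, no $D[u_i]$ is symmetric in the final box.

  For $0\leq j<q$, define a box $B_j$ as follows. Each term or partial
  sum gets the interval $[n,n+K-j]$, where $n$ is the number of terms
  among $v_1,\dots,v_j$ that it includes. The variable $u_i$ gets
  $[1,\sqrt{K-j+1}]$ if $i\leq j$, and $[-\sqrt{K-j},\sqrt{K-j}]$
  otherwise. The box $B_j$ lies in the initial box, and it is left
  unchanged by every step except that of division $j+1$. By
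  monotonicity, the current box contains $B_j$ before time $t_{j+1}$.

  Let $1\leq j<q$. Division $j+1$ cannot narrow for the first time
  while $D[u_{j+1}]$ contains $B_{j-1}[u_{j+1}]$. Hence $t_j<t_{j+1}$,
  and the square must narrow $u_{j+1}$ between these two times. The
  square must also narrow $u_1$ before $t_1$. In HC4revise, squares act
  on the $u_i$ during backward sweeps, and divisions during forward
  sweeps. So $t_q$ does not occur before call $q+1$.

  Finally, each of the $\ell$ primitives that add one of the $y$'s
  separates division $j$ from division $j+1$ in the tree. Suppose that
  one of them had no step between $t_j$ and $t_{j+1}$. On the side of
  division $j+1$, the domains would then contain those of $B_{j-1}$
  until $t_{j+1}$, which is impossible. So at least $\ell$ steps occur
  between $t_j$ and $t_{j+1}$.\qed
\end{proof}

For $q=0$ we recover Props.~2(2) and~3 of~\cite{GG}. For $\ell=q$, the
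example shows that their $O(p)$ bound does not extend to division, for
any order of projections. For $\ell\geq q\geq2$, it shows that the
$O(pq)$ projections of repeated calls are optimal in the worst case, up
to a constant factor. This is a worst-case counterpart of a conjecture
of van Emden~\cite{vanEmden} on the optimality of alternating sweeps.

The other estimate of~\cite{GG} needs no restriction on the usual
operators. Periodic functions call for an extra argument, since the gap
number of their input is infinite.

\begin{proposition}[Worst-case for HC3 on one constraint]
  \label{prop:hc3}
  On an admissible constraint with $p$ operators among $+$, $-$,
  $\times$, $/$, $\min$, $\max$, absolute value, integer powers, square
  root, $\exp$, $\log$, $\arctan$, $\sin$, $\cos$ and $\tan$, HC3 stops
  after $O(p^2)$ projections, for every $\FSet$, initial box and order.
\end{proposition}
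\begin{proof}
  As in Prop.~\ref{prop:upper}, it is enough to show that there are
  $O(p)$ sources. The binary operators have bounded gap numbers by
  Prop.~\ref{prop:gap}. The unary non-periodic ones have at most two
  continuous monotone pieces, so Lemma~\ref{lem:pieces} applies to
  them. All outputs have gap number at most $1$. It remains to count
  the rebounds $(C,x)$ where $C$ is $z=\psi(x)$ with
  $\psi\in\{\sin,\cos,\tan\}$.

  Call such a rebound \emph{wide} if $D[x]$ is longer than $2\pi$ just
  before it. On an interval of length at most $2\pi$, the function
  $\psi$ has at most four continuous monotone pieces. Lemmas
  \ref{lem:pieces} and~\ref{lem:rebound}, applied to the part of the
  run in which $D[x]$ is that short, show that $C$ has $O(1)$ rebounds
  that are not wide.

  Call a narrowing \emph{forward} if it acts on the output of its
  primitive. The parent of a forward narrowing is forward, and there
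  are at most $2p$ forward sources. Between a wide rebound $(C,x)$ and
  the previous revision of $C$, the variable $x$ has undergone a
  forward narrowing $\nu$. Charge the rebound to the source of $\nu$.

  A forward child of $\nu$ would be the step $(C,z)$ in the revision
  that contains the rebound. At the start of that revision, $D[x]$
  still contains a period. So the projection on $z$ is the intersection
  of $D[z]$ with the range of $\psi$, as it was in the previous
  revision. This range has no gap, and Lemma~\ref{lem:gap} shows that
  $(C,z)$ does not narrow. Hence $\nu$ has no forward child. The
  forward descendants of a source form a single chain, of which $\nu$
  must be the last element. Distinct wide rebounds have distinct $\nu$,
  so each source is charged at most once, and there are at most $2p$
  wide rebounds.\qed
\end{proof}

\section{Discussion}\label{sec:discussion}

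Neither hypothesis of Prop.~\ref{prop:upper} can be dropped. In exact
arithmetic, the cycle $x=y$, $y=x/2$ on $[0,1]^2$ has no complete run.
Nor does the tree made of the two unary constraints
$x\in\{0\}\cup\{1/(2j)\mid j\geq1\}$ and
$x\in\{0\}\cup\{1/(2j+1)\mid j\geq1\}$ on $[0,1]$, although both are
zero sets of $C^\infty$ functions. For semialgebraic constraints of
given arity and degree, a propagation whose length grows without bound
with the precision thus requires a cycle.

Proposition~\ref{prop:count} also applies to a tree embedded in a
larger computation, whose effects count as external reductions. Along a
branch of a search tree, for instance, the rebounds are paid for only
once. Consider likewise a system of $m$ admissible constraints on $n$
variables, each with at most $p$ primitives of bounded gap number. If
the domains of the $n$ original variables contain at most $d$
representable numbers, each tree undergoes $O(nd)$ external reductions.
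HC3 then needs $O(mp(p+nd))$ projections, however large the domains of
the fresh variables are. For $p\leq nd$, this coincides with the
$O(mndp)$ estimate given for HC4 in~\cite{GG}. Their smaller estimate
$O(mpd)$ for HC3 requires $d$ to bound the domains of the fresh
variables as well.

Our results have some limits. They count projections, assumed exact up
to outward rounding, and not the work needed to compute each of them.
The lower bounds concern runs of projections, and do not exclude faster
algorithms of another kind. Proposition~\ref{prop:hc4} does not cover
implementations that reset the fresh variables at each call. Lastly,
the constant in Prop.~\ref{prop:gap} comes from up to $k$ rounds of
induction and grows quickly with $k$. We do not know whether
$g(C,x)\leq(c\,\delta)^k$ holds for an absolute constant $c$, as it
does for the number of components in Milnor's theorem.

\end{document}
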